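# A short proof of exact penalization for distributed convex optimization with different local constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Liu, Liang and Hong gave explicit penalty parameters that remove both the local inequality constraints and the consensus constraint from a distributed convex program. The network is connected, and the feasible set is bounded and has a Slater point. We prove their theorem by applying one convexity estimate twice, without multipliers, strong duality, an intermediate problem or averaging over agents. The Lipschitz constant in the theorem may be taken on the union of the local constraint sets, as in their proof, or locally around the points of each set, as in their statement. An example shows that merely restricting each function to its own set is not enough. The $\mathcal O(1/t)$ rate for time averages of the subgradient flow, and exponential convergence for strongly convex costs, then follow in a few lines.**

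## I. Introduction

Exact penalties allow a network of agents to solve a constrained problem without storing or exchanging dual variables. Liu, Liang and Hong [1] applied this idea to agents with different local inequality constraints. Their main theorem [1, Theorem 4.1] gives two explicit thresholds above which an unconstrained penalized problem has exactly the original solutions. All of their convergence results rest on it.

The proof in [1], the only one known to us, has two stages. The first removes the local constraints by duality, using a bound on optimal multipliers [2] and a multiplier criterion for exactness [3]. The second follows [4, Lemma 3]. It compares a penalized minimizer with the average of its components and sums over paths between all pairs of agents. This stage takes the existence of a minimizer for granted. It also applies a Lipschitz bound at points not known to lie in the set where the bound is assumed.

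Each penalty has its own history. Moving an infeasible point toward a Slater point is a classical device, used for exact penalties by Zangwill [5]. A similar move appears in constrained consensus [6]. That a penalty is exact once it dominates a Lipschitz constant is the principle of [7, Proposition 2.4.3]. Without local constraints, exact consensus penalties are studied through graph cuts in [8], for sign-based algorithms in [9], and through Hoffman's bound in [10]. One can avoid duality by substituting Zangwill's argument for the first stage of [1], but the second stage and its gap remain.

We combine these classical ideas in a different order. We move toward the Slater point, copy one agent's state to all agents, and move toward the Slater point again. This has two benefits.

1) One elementary lemma yields a global inequality, from which the existence of penalized minimizers and both inclusions between the solution sets can be read off. No cited result is used. The first move also brings the states into the region where the Lipschitz bound holds.

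2) Copying a suitably chosen agent halves the consensus threshold. This covers the agentwise algorithm of [1], whose consensus gain is half that of the flow analyzed there.

Sections II and III give the notation and the problem. Section IV proves exactness and deduces convergence. Section V contains two examples on the hypotheses, and Section VI concludes.

## II. Preliminaries

We write $|\cdot|$ for the $l_1$-norm, $\|\cdot\|$ for the Euclidean norm, and $col(x_1,\dots,x_n)$ for a stacked vector. The local Lipschitz constant of a function $\phi$ at $x$, denoted by $\operatorname{lip}\phi(x)$, is the infimum of its Lipschitz constants on balls centered at $x$.

The remaining facts are standard and are needed only for the dynamics. If $\phi:\mathbb R^d\to\mathbb R$ is convex, its subdifferential $\partial\phi$ is upper semicontinuous, is bounded on bounded sets, and has nonempty compact convex values [11]. The inclusion $\dot x\in-\partial\phi(x)$ therefore has an absolutely continuous local solution from every initial point [12, Chapter 2]. If $\phi$ is $\alpha$-strongly convex, meaning that $\phi-\frac\alpha2\|\cdot\|^2$ is convex, then

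$$\langle u-v,x-y\rangle\ge\alpha\|x-y\|^2,\qquad u\in\partial\phi(x),\ v\in\partial\phi(y).\tag{1}$$

## III. Problem Formulation

The agents are the nodes $\mathcal V=\{1,\dots,n\}$ of an undirected graph with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. Agent $i$ holds a cost $f_i:\mathbb R^m\to\mathbb R$ and constraint functions $g_{ik}:\mathbb R^m\to\mathbb R$, $1\le k\le l_i$. Put

$$S_i=\{x: g_{ik}(x)\le0\text{ for all }k\},\qquad S=\bigcap_i S_i,\qquad \tilde S=\bigcup_i S_i.$$

With $\mathbf x=col(x_1,\dots,x_n)$, the problem is

$$\min\ f(\mathbf x)=\sum_{i\in\mathcal V}f_i(x_i)\quad\text{s.t.}\quad x_i\in S_i,\ \ x_i=x_j\quad(i\in\mathcal V,\ j\in\mathcal N_i).\tag{2}$$

*Assumption 1:* All $f_i$ and $g_{ik}$ are convex.

*Assumption 2:* Any two nodes are joined by a path.

*Assumption 3:* $S$ is bounded, and there is a Slater point $\bar x$, that is, $\gamma\triangleq-\max_{i,k}g_{ik}(\bar x)>0$.

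*Assumption 4 (for the exponential rate only):* Every $f_i$ is $\alpha$-strongly convex, with $\alpha>0$.

Under Assumptions 1–3 the feasible set is nonempty and compact. Hence (2) has a nonempty solution set $X^*$ and a finite optimal value $p$.

*Remark 1:* These are the hypotheses of [1], whose theorem takes a Slater point as part of its data. That paper also assumes $f_i$ and $g_{ik}$ to be Lipschitz on $\tilde S$. This ensures that a finite constant exists in (L1) below, and we need it for nothing else.

## IV. Main Results

We first prove exactness, then describe the algorithm and derive its convergence.

### A. Problem Transformation

Measure constraint violation and disagreement by

$$P(\mathbf x)=\sum_{i,k}\max(0,g_{ik}(x_i)),\qquad D(\mathbf x)=\sum_{\{i,j\}\in\mathcal E}|x_i-x_j|,$$

where each edge is counted once. A point is feasible for (2) exactly when $P$ and $D$ both vanish there. The penalized cost of [1] counts each edge twice, so it is

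$$h(\mathbf x)=f(\mathbf x)+K_1P(\mathbf x)+2K_2D(\mathbf x)=\sum_{i}\mathcal M_i(x_i)+2K_2D(\mathbf x),\tag{3}$$

where $\mathcal M_i=f_i+K_1\sum_k\max(0,g_{ik})$.

Set $\bar{\mathbf x}=col(\bar x,\dots,\bar x)$ and

$$\kappa=\frac{f(\bar{\mathbf x})-p}{\gamma}\ge0.$$

The first threshold in [1] is $K_1>(f(\bar{\mathbf x})-\tilde q)/\gamma$, where

$$\tilde q=\inf_{x\in\mathbb R^m}\Big(\sum_if_i(x)+\sum_{i,k}\tilde\lambda_{ik}g_{ik}(x)\Big)$$

for arbitrarily chosen $\tilde\lambda_{ik}\ge0$. Evaluating at an optimal point gives $\tilde q\le p$. That condition therefore implies $K_1>\kappa$, which is all we assume.

The second threshold is $K_2>n\xi/2$, for a Lipschitz constant $\xi\ge0$. The proof in [1] takes this constant on $\tilde S$, while the statement calls it a local Lipschitz constant on $S_i$. We allow either meaning:

- **(L1)** For every $i$, the restriction of $\mathcal M_i$ to $\tilde S$ is $\xi$-Lipschitz.
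- **(L2)** For every $i$ and every $x\in S_i$, $\operatorname{lip}\mathcal M_i(x)\le\xi$.

Our only tool is the following form of the Slater segment argument [5].

*Lemma 4.1:* Let Assumptions 1–3 hold. For $\mathbf x\in\mathbb R^{nm}$, put $\theta=\gamma/(\gamma+P(\mathbf x))\in(0,1]$ and $R(\mathbf x)=\theta\mathbf x+(1-\theta)\bar{\mathbf x}$. Then $\mathbf y=R(\mathbf x)$ satisfies

$$P(\mathbf y)=0,\qquad D(\mathbf y)=\theta D(\mathbf x),\tag{4}$$

$$h(\mathbf y)-p\le\theta\big[h(\mathbf x)-p-(K_1-\kappa)P(\mathbf x)\big].\tag{5}$$

*Proof:* Since $(1-\theta)\gamma=\theta P(\mathbf x)$, convexity gives

$$g_{ik}(y_i)\le\theta P(\mathbf x)-(1-\theta)\gamma=0.$$

Together with $y_i-y_j=\theta(x_i-x_j)$, this proves (4). Likewise,

$$f(\mathbf y)-p\le\theta(f(\mathbf x)-p)+(1-\theta)\gamma\kappa=\theta\big[f(\mathbf x)-p+\kappa P(\mathbf x)\big].$$

Adding $2K_2D(\mathbf y)=2K_2\theta D(\mathbf x)$ gives (5). ■

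*Theorem 4.1:* Let Assumptions 1–3 hold. Suppose that $K_1>\kappa$, that $\xi$ satisfies (L1) or (L2), and that $K_2>n\xi/2$. Then, for all $\mathbf x\in\mathbb R^{nm}$,

$$h(\mathbf x)\ge p+(K_1-\kappa)P(\mathbf x)+(2K_2-n\xi)D(\mathbf x).\tag{6}$$

Consequently, the minimizers of $h$ are exactly the optimal solutions of (2).

*Proof:* Given $\mathbf x$, let $\mathbf y=R(\mathbf x)$ and $\mathbf z=col(y_1,\dots,y_1)$. By (4), $R(\mathbf z)$ is feasible, so $h(R(\mathbf z))\ge p$. Applying (5) at $\mathbf z$ then gives $h(\mathbf z)\ge p$.

Assume (L1). Every $y_i$ lies in $\tilde S$ by (4), and $\|y_i-y_1\|\le D(\mathbf y)$ by the triangle inequality along a path. Hence

$$p\le h(\mathbf z)=\sum_i\mathcal M_i(y_1)\le\sum_i\mathcal M_i(y_i)+n\xi D(\mathbf y)=h(\mathbf y)-(2K_2-n\xi)D(\mathbf y).\tag{7}$$

Substituting (4) and (5) and dividing by $\theta$ gives (6).

Assume (L2) instead, and fix $\xi'>\xi$ and $\mathbf x^*=col(x^*,\dots,x^*)\in X^*$. All $\mathcal M_i$ are $\xi'$-Lipschitz near $x^*$, and $R$ is continuous and fixes $\mathbf x^*$. So (7), and hence (6), holds with $\xi'$ for $\mathbf x$ near $\mathbf x^*$. This says that the convex function $f+\kappa P+n\xi'D$ has a local minimum at $\mathbf x^*$, with value $p$. The minimum is therefore global, and letting $\xi'\downarrow\xi$ gives (6).

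By (6), $h>p$ at every infeasible point, while $h=f$ at every feasible point. Thus $h$ has minimum value $p$, attained exactly on $X^*$. ■

This proves [1, Theorem 4.1]. Choosing which agent to copy gives a better constant.

*Corollary 4.1:* Theorem 4.1 remains true with $n\xi$ replaced by $\lfloor n/2\rfloor\xi$, both in the condition on $K_2$ and in (6).

*Proof:* Take a spanning tree, and give the label 1 to a node that minimizes the sum of the tree distances to all nodes (the classical centroid). Each component left by deleting this node has at most $\lfloor n/2\rfloor$ nodes, since a step into a larger component would decrease the sum. Each edge therefore lies on at most $\lfloor n/2\rfloor$ of the tree paths to node 1, and

$$\sum_i\|y_i-y_1\|\le\lfloor n/2\rfloor D(\mathbf y).$$

Use this bound in (7). ■

For problems without local constraints, a corresponding saving follows from the cut condition in [8]; see also [9].

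### B. Algorithm Design

The convergence theorems of [1] concern the subgradient flow

$$\dot{\mathbf x}(t)\in-\partial h(\mathbf x(t)).\tag{8}$$

By the sum and chain rules for subdifferentials, agent $i$ follows

$$\dot x_i=-\eta_i-2K_2\sum_{j\in\mathcal N_i}\zeta_{ij},\tag{9}$$

where $\eta_i\in\partial\mathcal M_i(x_i)$, and $\zeta_{ij}=-\zeta_{ji}$ is a subgradient of $|\cdot|$ at $x_i-x_j$.

*Remark 2:* The agentwise formula in [1] has gain $K_2$ where (9) has $2K_2$. With $\zeta_{ij}=-\zeta_{ji}$, it is thus the flow (8) for the parameter $K_2/2$. If $K_2>n\xi/2$, then $K_2/2$ satisfies the condition of Corollary 4.1, so the next theorem covers both versions.

### C. Existence and Convergence Analysis

The next statement collects [1, Theorems 4.2–4.5]. Its proof is the classical argument for convex subgradient flows (compare [13]). It uses the same Lyapunov function as [1], [4], but does not need Barbalat's lemma.

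*Theorem 4.2:* Assume the hypotheses of Theorem 4.1 or of Corollary 4.1. From every initial point, (8) has a solution on $[0,\infty)$. Every such solution is bounded and converges to a point of $X^*$, which is an equilibrium. Moreover, for $\mathbf x^*\in X^*$ and $V(t)=\frac12\|\mathbf x(t)-\mathbf x^*\|^2$,

$$0\le h\Big(\frac1t\int_0^t\mathbf x(\tau)\,d\tau\Big)-p\le\frac{V(0)}t,\qquad t>0.\tag{10}$$

If Assumption 4 also holds, then $V(t)\le V(0)e^{-2\alpha t}$ for all $t\ge0$.

*Proof:* The function $h$ is convex, with minimum value $p$ and set of minimizers $X^*$. Along any solution, the subgradient inequality gives, almost everywhere,

$$\dot V=\langle\dot{\mathbf x},\mathbf x-\mathbf x^*\rangle\le p-h(\mathbf x)\le0.\tag{11}$$

Solutions are therefore bounded and have bounded speed. They have a limit at any finite end time, so local existence extends them to $[0,\infty)$.

Integrating (11) gives $\int_0^\infty(h(\mathbf x(\tau))-p)\,d\tau\le V(0)$, and Jensen's inequality yields (10). The same bound provides times $t_k\to\infty$ with $h(\mathbf x(t_k))\to p$. A subsequence of $\mathbf x(t_k)$ converges to some $\mathbf x^\infty\in X^*$. By (11) with $\mathbf x^*=\mathbf x^\infty$, the distance to $\mathbf x^\infty$ is nonincreasing, so $\mathbf x(t)\to\mathbf x^\infty$.

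Every $\mathbf x^*\in X^*$ satisfies $\mathbf 0\in\partial h(\mathbf x^*)$ and is thus an equilibrium. Under Assumption 4, $h$ is $\alpha$-strongly convex. Then (1) gives $\dot V\le-2\alpha V$, so $e^{2\alpha t}V(t)$ is nonincreasing. ■

## V. Examples

The first example concerns the meaning of $\xi$, and the second the size of $K_2$.

*Example 1:* The theorem is false if $\xi$ only bounds the Lipschitz constant of each $\mathcal M_i$ *restricted to its own set* $S_i$. Take two adjacent agents with $x=(a,b)\in\mathbb R^2$ and

$$f_1=f_2=a,\qquad g_{11}=8b-a,\qquad g_{21}=-8b-a,\qquad g_{22}=a-2.$$

Then $S=\{8|b|\le a\le2\}$, the point $(1,0)$ is a Slater point, and $p=0$. On $S_i$ we have $\mathcal M_i=a$, so this reading would permit $\xi=1$ and $K_2=2$. At $x_1=(-8,-1)$ and $x_2=(-8,1)$, however, $P=0$ and $D=2$. Thus $h=-16+8<p$ for every $K_1$.

*Example 2:* Under (L1), the threshold in Corollary 4.1 cannot be lowered uniformly over connected graphs on $n\ge2$ nodes. Take the path $1,\dots,n$, with $m=1$ and $r=\lfloor n/2\rfloor$. Give every agent the constraint $|x|-1\le0$. Let $f_i=x$ for $i\le r$, $f_i=-x$ for $r<i\le2r$, and $f_n=0$ if $n$ is odd. Then $p=0$, and (L1) holds with $\xi=1$. The infeasible point with $x_i=-1$ for $i\le r$ and $x_i=0$ otherwise has $h=2K_2-r$. Exactness therefore fails whenever $K_2\le r/2$.

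## VI. Conclusion

Under either (L1) or (L2), the exact penalty theorem of [1] follows from two applications of one Slater segment estimate, with a Lipschitz comparison between them. The same argument gives a global lower bound on the penalized cost and halves the consensus threshold. The convergence results of [1] for the subgradient flow then follow from a standard Lyapunov inequality.

## References

[1] S. Liu, S. Liang, and Y. Hong, "Distributed nonsmooth optimization with different local constraints via exact penalty," in *62nd IEEE Conference on Decision and Control (CDC)*, Singapore, 2023.

[2] A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods," *SIAM Journal on Optimization*, vol. 19, no. 4, pp. 1757–1780, 2009.

[3] D. P. Bertsekas, *Convex Optimization Algorithms*. Athena Scientific, 2015.

[4] W. Li, X. Zeng, S. Liang, and Y. Hong, "Exponentially convergent algorithm design for constrained distributed optimization via nonsmooth approach," *IEEE Transactions on Automatic Control*, vol. 67, no. 2, pp. 934–940, 2022. Lemma numbering follows arXiv:2001.00509.

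[5] W. I. Zangwill, "Non-linear programming via penalty functions," *Management Science*, vol. 13, no. 5, pp. 344–358, 1967.

[6] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Transactions on Automatic Control*, vol. 55, no. 4, pp. 922–938, 2010.

[7] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[8] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust consensus in distributed networks using total variation," arXiv:1309.7264, 2013.

[9] J. Zhang, K. You, and T. Başar, "Distributed discrete-time optimization in multiagent networks using only sign of relative state," *IEEE Transactions on Automatic Control*, vol. 64, no. 6, pp. 2352–2367, 2019.

[10] H. Wang, "Exact decentralized optimization via explicit $\ell_1$ consensus penalties," arXiv:2512.00268, 2025.

[11] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

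[12] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[13] R. E. Bruck, "Asymptotic convergence of nonlinear contraction semigroups in Hilbert space," *Journal of Functional Analysis*, vol. 18, no. 1, pp. 15–26, 1975.
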